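# A Sharp Complexity Law for High-Dimensional and High-Order Periodic PDEs with Coordinatewise Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dimension estimators make the residual of an additive differential operator cheap to evaluate, even at high order. Whether the equation can then be solved at moderate cost is a separate question. We answer it for $\partial_tu+\sum_{i=1}^d\mathcal D_iu=0$ on a torus. Here every $\mathcal D_i$ is the same constant-coefficient operator in $x_i$, either strictly dissipative or purely dispersive. A solver may store $B$ bits produced by unlimited training, and may read $n$ values of the initial datum for each solution value it returns. Let $k$ be the lowest even order in $\mathcal D_i$, and $m$ the lowest odd order above one. For small $\varepsilon$, $d\ge C\log(1/\varepsilon)$, and period at least $Cd^{1/k}$, the least $B+n$ giving worst-case $L_2$ error $\varepsilon$ relative to the datum is
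$$
\exp\Big(\Theta\big(d^{\gamma}\log^{1-\gamma}(1/\varepsilon)\big)\Big),\qquad \gamma=\max\Big\{\frac12-\frac1k,\ 1-\frac mk\Big\}.
$$
The law holds for band-limited data and, in the dissipative case, for all square-integrable data. Within this class, polynomial cost is therefore possible exactly when second-order diffusion is present. The lower bound persists under Lipschitz reaction terms that vanish and are differentiable at zero.

## 1. Introduction

Physics-informed neural networks (PINNs) are now applied to PDEs of very large dimension and of order well above two. Stochastic dimension gradient descent samples the terms of an additive operator $\sum_i\mathcal D_i$ [1]. Random Taylor jets [2] and rotationally symmetric Stein estimators [3] handle derivatives of arbitrary order. The SDZE method of Liang and Gao [4] also removes backpropagation, with the aim of solving high-dimensional and high-order PDEs in limited memory. All of these methods reduce the cost of one training step. In the experiments of [4], the high-dimensional equations have order two, and the high-order equations have at most two space dimensions.

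For second-order equations, there is a theory of the total cost. Monte Carlo methods and neural networks reach accuracy $\varepsilon$ at cost polynomial in $d$ and $1/\varepsilon$ for broad parabolic classes [5, 6, 7]. These constructions rely on a positive heat kernel, and they evaluate the datum at polynomially many random points.

Higher-order equations have complex-valued probabilistic representations [8]. Closest to our setting, Henry-Labordère and Touzi [9] sample from the absolute value of a signed Green's function. For a coordinatewise operator on $\mathbb R^d$, however, the resulting weight is the $d$th power of a one-dimensional total variation that exceeds one. Heinrich [10] obtains optimal randomized rates for elliptic equations of arbitrary order in fixed dimension. These results leave open whether exponential growth in $d$ can be avoided for the operators that dimension sampling handles most easily.

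We determine the cost for such operators up to a constant factor in the exponent. Under Assumption 2.1 and in the parameter range (2.3), the contributions are the following.

- **A sharp exponent.** Dissipation contributes $1/2-1/k$, dispersion contributes $1-m/k$, and the larger value governs the cost. At fixed small accuracy on a large torus, the parabolic operator $\sum_i\partial_i^4$ costs $\exp(\Theta(d^{1/4}))$. The linear KdV operator $\sum_i\partial_i^3$ costs $\exp(\Theta(d))$.
- **A lower bound independent of training.** The bound allows any optimizer, any training time, and any architecture whose parameters and calls to the datum are counted. It holds for data with $\|\partial^\alpha f\|\le\|f\|$ for every $\alpha$.
- **A matching estimator.** A signed average of randomly shifted values of the datum attains the bound without training. When $k=2$, its query count is independent of $d$, whatever the highest order of the operator.

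Section 2 formulates the problem, and Section 3 introduces the estimator. Section 4 states the results, Section 5 applies them to model equations, and Section 6 concludes. Appendix A credits the techniques used, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1. Notation

The domain is $\mathbb T=(\mathbb R/2\pi N\mathbb Z)^d$ with its uniform probability measure, where $N>0$ is real. Frequencies lie in $N^{-1}\mathbb Z^d$. We write $\|\cdot\|$ for the $L_2$ norm of a function or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A *characteristic function* is the Fourier transform of a probability measure. Positive constants $c,C$ depend only on the coefficients of the equation.

### 2.2. Coordinatewise operators

For real coefficients $p_j$, finitely many of them nonzero, consider
$$
\partial_tu+\sum_{i=1}^d\mathcal D_iu=0,\qquad u(0)=f,\qquad \mathcal D_i=\sum_{j\ge2}p_j\,\partial_{x_i}^j. \tag{2.1}
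$$
A first-order term would only translate the solution. Put
$$
P(\xi)=\sum_jp_j(\mathrm i\xi)^j,\qquad \psi=e^{-P},\qquad \phi_s(\boldsymbol\xi)=\prod_{i=1}^s\psi(\xi_i).
$$
The target $u=u(1,\cdot)$ is obtained by applying the Fourier multiplier $\phi_d$ to $f$.

The *dissipation order* $k$ is the least even $j$ with $p_j\ne0$. The *dispersion order* $m$ is the least odd $j$ with $p_j\ne0$. Either is $\infty$ if no such $j$ exists.

**Assumption 2.1.** Either $\operatorname{Re}P(\xi)>0$ for all real $\xi\ne0$, or $k=\infty$ and $m<\infty$.

We set
$$
\ell=\log(1/\varepsilon),\qquad D=\min\{d/\ell,\ N^k\},\qquad \gamma=\max\{1/2-1/k,\ 1-m/k\}. \tag{2.2}
$$
For $k=\infty$, this means $D=d/\ell$ and $\gamma=1$. Throughout,
$$
\varepsilon\le\varepsilon_0,\qquad d\ge C_0\ell,\qquad N\ge C_0, \tag{2.3}
$$
where $\varepsilon_0$ is sufficiently small and $C_0$ is sufficiently large, depending only on $P$.

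### 2.3. Data and solvers

Let $\Xi=N^{-1}\mathbb Z\cap[-1,1]$. The band-limited class $\mathcal B$ consists of the real trigonometric polynomials with frequencies in $\Xi^d$. Every $f\in\mathcal B$ satisfies $\|\partial^\alpha f\|\le\|f\|$ for all $\alpha$.

**Definition 2.2.** A $(B,n)$-solver, with $n\ge1$, has a random seed and two measurable stages.

1. *Training* maps the whole function $f$ and the seed to a string $\theta\in\{0,1\}^B$.
2. *Evaluation* receives $\boldsymbol x$, $\theta$ and the seed. It reads at most $n$ adaptively chosen exact values of $f$ and returns $\widehat u(\boldsymbol x)$.

Computation is unrestricted in both stages. The solver has error $\varepsilon$ on a class $\mathcal F$ if $\mathbb E\|\widehat u-u\|^2\le\varepsilon^2\|f\|^2$ for all $f\in\mathcal F$. The least $B+n$ among such solvers is denoted $\operatorname{comp}(\varepsilon,\mathcal F)$.

This model includes finite-precision PINNs under any training rule, Monte Carlo solvers, and networks that contain copies of the datum. Since $\|u\|\le\|f\|$, the lower bounds also hold when the error is normalized by $\|u\|$.

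### 2.4. A two-constants estimate

**Lemma 2.3.** *Let $H$ be holomorphic with $|H|\le M$ on $\operatorname{Re}\zeta>0$, and suppose $|H|\le\eta$ on $[a',\infty)$. For $0<a\le a'$,*
$$
|H(a)|\le\eta^{\vartheta}M^{1-\vartheta},\qquad \vartheta=\frac2\pi\arcsin\frac a{a'}\ge\frac{2a}{\pi a'},\qquad 1-\vartheta\le\sqrt{1-a/a'} .
$$

This is Hadamard's three-lines theorem for $H(a'\sin v)$ on $0<\operatorname{Re}v\le\pi/2$. The last inequality follows from $1-\cos v\ge4v^2/\pi^2$ on $[0,\pi/2]$.

## 3. Method

### 3.1. Signed-shift estimator

For $\nu\in L_1(\mathbb T)$, write $\widehat\nu(\boldsymbol\xi)=\int e^{\mathrm i\boldsymbol\xi\cdot\boldsymbol y}\nu(\boldsymbol y)\,d\boldsymbol y$.

> **Algorithm 1 (signed-shift evaluation).**
> 1. Draw $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ independently with density $|\nu|/\|\nu\|_1$.
> 2. Return $\displaystyle \widehat u(\boldsymbol x)=\operatorname{Re}\frac{\|\nu\|_1}{n}\sum_{j=1}^n\frac{\nu(\boldsymbol Y_j)}{|\nu(\boldsymbol Y_j)|}\,f(\boldsymbol x+\boldsymbol Y_j)$.

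Parseval's identity bounds the bias, and translation invariance bounds the variance. Hence
$$
\big(\mathbb E\|\widehat u-u\|^2\big)^{1/2}\le\Big(\|\phi_d-\widehat\nu\|_\infty+n^{-1/2}\|\nu\|_1\Big)\|f\|. \tag{3.1}
$$
The supremum is needed only over the frequencies of $f$. We will show that, when $k<\infty$, a small bias allows $\|\nu\|_1$ to be subexponential in $d$.

### 3.2. Analytic deformation of the multiplier

Let $k<\infty$, and define real functions $R,I$ by $(1-\psi)/(1+\psi)=R+\mathrm iI$. The function $R$ is even, is positive away from zero, and vanishes at zero to order $k$. The function $I$ is odd and vanishes at zero to order $m$. For $\operatorname{Re}\zeta>0$, set
$$
Q_\zeta=\frac{R^2+I^2}{\zeta R-\mathrm iI},\qquad Q_\zeta(0)=0,\qquad \psi_\zeta=\frac{1-Q_\zeta}{1+Q_\zeta}. \tag{3.2}
$$
Then $\psi_\zeta$ is holomorphic in $\zeta$ and $\psi_1=\psi$. Moreover, $|\psi_\zeta|\le1$ because $\operatorname{Re}Q_\zeta\ge0$.

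For large real $\zeta$, the deformed multiplier is close to one in a strong norm. If $F(\xi)=\int e^{\mathrm i\xi y}\mu(dy)$, define $\|F\|_*=\int(1+|y|)^2\,|\mu|(dy)$. This norm is submultiplicative.

**Proposition 3.1 (size of the deformation).** *Let $k<\infty$. Put $\lambda=1$ if $2m\ge k+2$, and $\lambda=(m-2)/(k-m)$ if $2m\le k$. Then $\|Q_\zeta\|_*\le C\zeta^{-\lambda}$ for all real $\zeta\ge1$.*

In both cases,
$$
(1+\lambda)\gamma=1-2/k. \tag{3.3}
$$

## 4. Theoretical analysis

Assumption 2.1 and condition (2.3) are in force throughout this section.

### 4.1. Query count of the estimator

**Proposition 4.1 (upper bound).** *There are $\nu$ and $n$, independent of $f$ and with $\log n\le C\ell D^\gamma$, for which Algorithm 1 has error $\varepsilon$ on $\mathcal B$. If $k<\infty$, it has error $\varepsilon$ on all of $L_2(\mathbb T)$.*

### 4.2. From trained solvers to exponential sums

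Let $\mathcal E_r$ be the set of functions $\sum_{j=1}^rc_je^{\mathrm i\boldsymbol\xi\cdot\boldsymbol y_j}$ of $\boldsymbol\xi\in\mathbb R^s$, with $c_j\in\mathbb C$ and $\boldsymbol y_j\in\mathbb R^s$. The next result removes training, adaptivity and nonlinearity from a solver.

**Proposition 4.2 (reduction).** *Suppose a $(B,n)$-solver has error $\varepsilon$ on $\mathcal B$. Let $q=\lceil\log_2(B+1)\rceil$, $1\le s\le d-q$, and $0<b\in\Xi$. Then there is a random $E\in\mathcal E_r$, with $r=2^qn$ and finitely many possible values, such that*
$$
\mathbb E|E(\boldsymbol\xi)-\phi_s(\boldsymbol\xi)|^2\le\delta^2\quad\text{for all }\boldsymbol\xi\in\Xi^s, \tag{4.1}
$$
*where $\delta=5\varepsilon|\psi(b)|^{-q}$.*

### 4.3. Dissipative and dispersive obstructions

We now fix $b$ and $s$. For $k<\infty$, let $b$ be the least multiple of $1/N$ with $b\ge D^{-1/k}$, so that $b\le2D^{-1/k}$. For $k=\infty$, let $b$ be a multiple of $1/N$ in $[b_0,2b_0]$, where $b_0$ is a small constant. In either case, $b$ can be made as small as needed.

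Set $s=\lfloor\beta\ell D\rfloor$ with a constant $\beta\le1/2$. Then $s\le d/2$, and $sb^k\le2^k\beta\ell$ for finite $k$. Near zero, we have $\operatorname{Re}P(\xi)\le C\xi^k$ and $\operatorname{Re}\psi(\xi)\ge1-C(\xi^k+\xi^{2m})$. We can therefore fix $\beta$ so that
$$
|\psi(\xi)|^s\ge\varepsilon^{1/8}\ \text{ for }|\xi|\le2b,\qquad\quad (\operatorname{Re}\psi(b))^s\ge\varepsilon^{1/8}\ \text{ if }2m\ge k. \tag{4.2}
$$

**Proposition 4.3 (length of exponential sums).** *With this choice of $s$, if a random $E\in\mathcal E_r$ satisfies (4.1) with $\delta\le\varepsilon^{3/4}$, then $\log r\ge c\ell D^\gamma$.*

The two terms of $\gamma$ have different origins. Dissipation forces the solver to detect a few frequency coordinates of order one among many of size $b$. Dispersion forces it to follow a phase that varies by about $sb^m$.

### 4.4. The complexity law

**Theorem 4.4 (sharp complexity).** *Under Assumption 2.1 and condition (2.3),*
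$$
c\,\ell D^\gamma\ \le\ \log\operatorname{comp}(\varepsilon,\mathcal B)\ \le\ C\,\ell D^\gamma .
$$
*If $k<\infty$, the same bounds hold for $\operatorname{comp}(\varepsilon,L_2)$. The upper bounds are attained with $B=0$.*

*Proof.* Proposition 4.1 gives the upper bounds. For the lower bound, take a solver with error $\varepsilon$ on $\mathcal B$, and define $q$ as in Proposition 4.2. If $q>s$, then $B+n>2^s$, which suffices because $\gamma\le1$.

If $q\le s$, then $s+q\le d$, and (4.2) gives $\delta\le5\varepsilon^{7/8}\le\varepsilon^{3/4}$. Proposition 4.3 applies with $r=2^qn\le2(B+n)^2$. ∎

**Corollary 4.5 (reaction terms).** *Replace the right side of (2.1) by $g(u)$, where $g$ is globally Lipschitz, $g(0)=0$, and $g'(0)$ exists. The lower bound of Theorem 4.4 holds for the mild solution, with all constants also depending on $g$.*

**Remark 4.6 (Taylor jets).** The lower bounds are unchanged if a query may return the order-$K$ Taylor jet of $f$ along a smooth curve, counted as $K+1$ values.

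## 5. Consequences for model equations

Table 1 evaluates the law for $N\ge C_0d^{1/k}$, where $D=d/\ell$.

**Table 1.** Logarithmic complexity, up to constant factors.

| $\mathcal D_i$ | Type | $(k,m)$ | $\log\operatorname{comp}(\varepsilon,\mathcal B)$ |
|---|---|---|---|
| $-\partial_i^2$ | heat | $(2,\infty)$ | $\ell$ |
| $-\partial_i^2+\partial_i^3$ | linear KdV–Burgers | $(2,3)$ | $\ell$ |
| $-\partial_i^2+\partial_i^4$ | diffusion and hyperdiffusion | $(2,\infty)$ | $\ell$ |
| $\partial_i^4$ | hyperdiffusion | $(4,\infty)$ | $d^{1/4}\ell^{3/4}$ |
| $-\partial_i^6$ | hyperdiffusion | $(6,\infty)$ | $d^{1/3}\ell^{2/3}$ |
| $\partial_i^3-\partial_i^6$ | hyperviscous linear KdV | $(6,3)$ | $d^{1/2}\ell^{1/2}$ |
| $\partial_i^3$ | linear KdV | $(\infty,3)$ | $d$ |

In every row, a single one-dimensional jet gives an unbiased estimate of the spatial operator. The data class is also the same in every row. The differences in cost therefore come from the solution operator. The third and fourth rows even share their principal part.

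Averaging the operator does not remove the difficulty. Consider $\partial_tu+d^{-1}\sum_i\partial_i^4u=0$ on the standard torus $(\mathbb R/2\pi\mathbb Z)^d$. Rescaling space gives (2.1) with $N=d^{1/4}$, so its complexity on $L_2$ is $\exp(\Theta(d^{1/4}\ell^{3/4}))$.

Corollary 4.5 covers the sine–Gordon reaction $\sin u$ and Lipschitz truncations of the Allen–Cahn reaction $u-u^3$.

## 6. Conclusions

For coordinatewise constant-coefficient equations satisfying Assumption 2.1, the lowest dissipative and dispersive orders determine the cost of solution. With second-order diffusion, the query count is polynomial in $1/\varepsilon$ and independent of $d$. Without it, on sufficiently large tori, no training method yields a solver whose parameter memory and query count are both polynomial.

These are worst-case statements for data accessed through their values. They are consistent with good performance on manufactured solutions, and they give no lower bound for data with a short known formula. The upper bound counts queries: its sampling density is obtained by duality, and we do not bound the cost of constructing it. Mixed-derivative operators and nonlinearities involving derivatives are not treated.

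## Appendix A. Extended related work

The use of Gaussian data against adaptive algorithms is classical in information-based complexity [11]. Removing stored advice by solving many instances at once is a known device in query complexity [12].

The dissipative lower bound draws on two ideas from communication complexity. One is Razborov's trace-norm method, which produces a square root for set disjointness [13]. The other is hiding a large coordinate among small ones, which underlies the $d^{1-2/k}$ bound for estimating $\ell_k$ distances [14].

Duality combined with the three-lines theorem appears in work on population recovery [15]. The pair $(k,m)$ also governs Thomée's maximum-norm stability theory for difference schemes [16]. That theory concerns convolution powers, whereas we approximate tensor powers.

## Appendix B. Detailed proofs

### B.1. Proof of Proposition 3.1

The functions $R-1$ and $I$ are Schwartz. With $\kappa=I/R$,
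$$
\zeta Q_\zeta=\frac{R(1+\kappa^2)}{1-\mathrm i\kappa/\zeta}.
$$
Outside a fixed neighborhood of zero, $\kappa$ is real, smooth, and rapidly decreasing with all its derivatives. There, $\zeta Q_\zeta-1$ has Schwartz seminorms bounded uniformly in $\zeta\ge1$. After a fixed smooth cutoff, this region contributes at most $C/\zeta\le C\zeta^{-\lambda}$ to $\|Q_\zeta\|_*$. If $m>k$, then $\kappa$ is also smooth at zero, and the proof is complete.

Now let $m<k$. Near zero, write $R=\xi^kR_0$ and $I=\xi^mI_0$, where $R_0,I_0$ are smooth, real, and bounded away from zero. Put
$$
p=k-m,\qquad a=\zeta^{-1/p},\qquad h=a+|\xi|,\qquad Z=(\xi/a)^pR_0-\mathrm iI_0 .
$$
Then $|Z|\ge c(h/a)^p$ and $|\partial^jZ|\le C(h/a)^ph^{-j}$ for $j\le4$. Consequently,
$$
|\partial^j(1/Z)|\le C(a/h)^ph^{-j},\qquad j\le4. \tag{B.1}
$$

Use a smooth dyadic partition into pieces on which $h$ is comparable to $h_i=2^ia\le C$, for $i\ge0$. Suppose a piece has $j$th derivative at most $Uh_i^{-j}$ for $j\le4$. Integration by parts bounds its inverse Fourier transform by $CUh_i(1+h_i|y|)^{-4}$. Its $\|\cdot\|_*$ norm is therefore at most $CUh_i^{-2}$.

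If $2m\le k$, write $Q_\zeta=\xi^m(I_0^2+\xi^{2p}R_0^2)/Z$. By (B.1), the pieces contribute at most
$$
C\sum_ih_i^{m-2}(a/h_i)^p=Ca^{m-2}\sum_i2^{-i(k-2m+2)}\le C\zeta^{-\lambda}.
$$

If $2m\ge k+2$, the function $Q_\infty=(R^2+I^2)/R$ is smooth and vanishes at zero to order at least two. We have
$$
Q_\zeta=\zeta^{-1}Q_\infty+\zeta^{-1}\,\mathrm iI_0Q_\infty/Z .
$$
The first term contributes at most $C/\zeta$. The pieces of the second contribute at most $C\zeta^{-1}\sum_i2^{-ip}\le C/\zeta$. ∎

### B.2. Proof of Proposition 4.1

If $k=\infty$, multiply $\psi$ by a smooth compactly supported function equal to one on $[-1,1]$. The product is the Fourier transform of a function with $L_1(\mathbb R)$ norm $C$. Let $\nu$ be the periodization of its $d$th tensor power. The bias vanishes on $\mathcal B$, and $n=\lceil C^{2d}\varepsilon^{-2}\rceil$ suffices. From now on, let $k<\infty$.

**Step 1: parameters.** Assumption 2.1 gives $\operatorname{Re}P(\xi)\ge c|\xi|^k$ on $\mathbb R$. Thus $|\phi_d(\boldsymbol\xi)|\ge\varepsilon^2$ implies $\sum_i|\xi_i|^k\le C\ell$. Hölder's inequality, together with the lattice bound $\xi_i^2\le N^{k-2}|\xi_i|^k$, gives
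$$
|\phi_d(\boldsymbol\xi)|\ge\varepsilon^2\quad\Longrightarrow\quad|\boldsymbol\xi|^2\le\rho:=C\ell D^{1-2/k}. \tag{B.2}
$$

Let $\zeta_0=C_1D^\gamma$, with $C_1\ge1$ so large that $\|Q_\zeta\|_*\le1/2$ for $\zeta\ge C_1$. For real $\zeta\ge\zeta_0$,
$$
\psi_\zeta=e^{-F_\zeta},\qquad F_\zeta=2\sum_{j\ \mathrm{odd}}Q_\zeta^j/j,\qquad \|F_\zeta\|_*\le A:=C\zeta_0^{-\lambda}.
$$
Set
$$
J=\lceil360A\rho+4\zeta_0\ell+8\rceil,\qquad t=243^{-J},\qquad n=t^{-2}.
$$
By (3.3), $J\le C\ell D^\gamma$, so $n$ has the required size.

**Step 2: duality.** On $c_0(N^{-1}\mathbb Z^d)$, define the seminorm
$$
K(\varphi)=\inf_\nu\{\|\varphi-\widehat\nu\|_\infty+t\|\nu\|_1\}.
$$
By (3.1), it suffices to prove $K(\phi_d)<\varepsilon$. The Hahn–Banach theorem gives a sequence $w$ with
$$
\sum w\,\phi_d=K(\phi_d),\qquad \sum|w|\le1,\qquad \sup_{\boldsymbol y}\Big|\sum_{\boldsymbol\xi}w(\boldsymbol\xi)e^{\mathrm i\boldsymbol\xi\cdot\boldsymbol y}\Big|\le t .
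$$
In particular, $|\sum w\varphi|\le t$ for every characteristic function $\varphi$.

**Step 3: a polynomial cutoff.** Let
$$
\chi(v)=\sum_{j=J}^{2J}\binom{2J}{j}v^j(1-v)^{2J-j}.
$$
This polynomial is divisible by $v^J$, and its coefficients have absolute sum at most $9^J$. On $[0,1]$ it is a binomial tail probability, so
$$
0\le\chi\le1,\qquad \chi(v)\le(4v)^J,\qquad 1-\chi(v)\le(4(1-v))^J .
$$
Put $v_0=\exp(-|\boldsymbol\xi|^2/(12\rho))$, which is a characteristic function. Since $e^{-5/2}<1/12$,
$$
1-\chi(v_0)\le3^{-J}\ \text{ if }|\boldsymbol\xi|^2\le\rho,\qquad \chi(v_0)\le3^{-J}\ \text{ if }|\boldsymbol\xi|^2\ge30\rho. \tag{B.3}
$$
Define $\Psi(\zeta)=\sum w\,\chi(v_0)\prod_i\psi_\zeta(\xi_i)$. It is holomorphic and bounded by one on $\operatorname{Re}\zeta>0$.

**Step 4: $\Psi$ is small on $[\zeta_0,\infty)$.** Fix a real $\zeta\ge\zeta_0$. We have $F_\zeta(-\xi)=\overline{F_\zeta(\xi)}$ and $F_\zeta(0)=0$. Hence $F_\zeta(\xi)=\int(e^{\mathrm i\xi y}-1)\,\mu(dy)$ for a real measure $\mu$ with $\int y^2\,|\mu|(dy)\le A$.

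Let $\mu^*$ be the sum of $|\mu|$ and its reflection, and set
$$
\Gamma(\xi)=\int(1-\cos\xi y)\,\mu^*(dy)\in[0,A\xi^2].
$$
Both $\mu^*$ and $\mu^*-\mu$ are nonnegative. Thus $e^{-\Gamma/J}$ and $e^{-F_\zeta-\Gamma}$ are compound Poisson characteristic functions.

Put $v_1=\exp(-\sum_i\Gamma(\xi_i)/J)$. Since $\chi$ is divisible by $v^J$, the function $\chi(v_0)\chi(v_1)\prod_i\psi_\zeta(\xi_i)$ is a linear combination of characteristic functions. Its coefficients have absolute sum at most $81^J$.

If $|\boldsymbol\xi|^2\le30\rho$, then $1-v_1\le30A\rho/J\le1/12$. Together with (B.3), this gives $\chi(v_0)(1-\chi(v_1))\le3^{-J}$ everywhere. Therefore
$$
|\Psi(\zeta)|\le81^Jt+3^{-J}=2\cdot3^{-J}\le e^{-J}.
$$

**Step 5: continuation to $\zeta=1$.** Lemma 2.3 gives $|\Psi(1)|\le\exp(-2J/(\pi\zeta_0))\le\varepsilon^2$. By (B.2) and (B.3), $|\phi_d|(1-\chi(v_0))\le\varepsilon^2$ everywhere. Hence $K(\phi_d)\le2\varepsilon^2<\varepsilon$. ∎

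### B.3. Proof of Proposition 4.2

Fix a probability measure $\varpi$ on $\Xi^s$, and set
$$
\sigma=\inf_{E\in\mathcal E_r}\|\phi_s-E\|_{L_2(\varpi)},\qquad \kappa=|\psi(b)|^q,\qquad L=2^q\ge B+1 .
$$
We first show that $\sigma<\delta$. We may assume $\sigma>0$.

**Step 1: a Gaussian datum.** Let $\mu$ be the law of $(\boldsymbol\xi,\boldsymbol\xi',\boldsymbol0)\in\Xi^d$, where $\boldsymbol\xi\sim\varpi$ and $\boldsymbol\xi'$ is independent and uniform on $\{0,b\}^q$. With independent standard Gaussian coefficients, take
$$
f(\boldsymbol x)=\sum_{\boldsymbol\eta}\sqrt{\mu(\boldsymbol\eta)}\,\big(g_{\boldsymbol\eta}\cos(\boldsymbol\eta\cdot\boldsymbol x)+g'_{\boldsymbol\eta}\sin(\boldsymbol\eta\cdot\boldsymbol x)\big).
$$
Then $f\in\mathcal B$ and $\mathbb E\|f\|^2=1$. For a real linear functional $\Lambda$, extended complex linearly,
$$
\operatorname{Var}(\Lambda f)=\sum_{\boldsymbol\eta}\mu(\boldsymbol\eta)\,\big|\Lambda\big(e^{\mathrm i\boldsymbol\eta\cdot(\cdot)}\big)\big|^2. \tag{B.4}
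$$

For $\boldsymbol\tau\in\{0,1\}^q$, put $\boldsymbol x_{\boldsymbol\tau}=\boldsymbol x+(\boldsymbol0,\pi\boldsymbol\tau/b,\boldsymbol0)$. By Fubini's theorem and Markov's inequality, we can fix the seed and $\boldsymbol x$ so that
$$
\mathbb P_f\Big(\sum_{\boldsymbol\tau}|\widehat u(\boldsymbol x_{\boldsymbol\tau})-u(\boldsymbol x_{\boldsymbol\tau})|^2\le2L\varepsilon^2\Big)\ge\frac12. \tag{B.5}
$$

**Step 2: conditional covariance.** Take any points $\boldsymbol y_1,\dots,\boldsymbol y_r$ and real coefficients $a_{\boldsymbol\tau},c_j$. Consider
$$
\Lambda f=\sum_{\boldsymbol\tau}a_{\boldsymbol\tau}u(\boldsymbol x_{\boldsymbol\tau})-\sum_jc_jf(\boldsymbol y_j).
$$
Its value on the mode $(\boldsymbol\xi,\boldsymbol\xi',\boldsymbol0)$ has modulus
$$
\big|W(\boldsymbol\xi')\phi_q(\boldsymbol\xi')\phi_s(\boldsymbol\xi)-E_{\boldsymbol\xi'}(\boldsymbol\xi)\big|,\qquad W(\boldsymbol\xi')=\sum_{\boldsymbol\tau}a_{\boldsymbol\tau}e^{\mathrm i\pi\boldsymbol\tau\cdot\boldsymbol\xi'/b},
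$$
for some $E_{\boldsymbol\xi'}\in\mathcal E_r$. The set $\mathcal E_r$ is closed under scalar multiplication, and $|\phi_q(\boldsymbol\xi')|\ge\kappa$. Orthogonality of the Walsh characters gives $\mathbb E|W|^2=|\boldsymbol a|^2$. Thus (B.4) yields
$$
\operatorname{Var}(\Lambda f)\ge\kappa^2\sigma^2|\boldsymbol a|^2 .
$$
Minimizing over the $c_j$ shows that, given any $r$ values of $f$, the vector $(u(\boldsymbol x_{\boldsymbol\tau}))_{\boldsymbol\tau}$ has conditional covariance at least $\kappa^2\sigma^2\boldsymbol I_L$.

**Step 3: removing the training stage.** Fix a string $\theta$, and run the evaluation stage at all $L$ points. It makes at most $Ln=r$ queries. Each query is determined by the earlier answers. By induction, the conditional law of $f$ given the transcript is therefore the Gaussian law obtained by treating the realized query points as fixed.

By Step 2, the conditional density of $(u(\boldsymbol x_{\boldsymbol\tau}))_{\boldsymbol\tau}$ is at most $(2\pi\kappa^2\sigma^2)^{-L/2}$. A ball of squared radius $2L\varepsilon^2$ in $\mathbb R^L$ has volume at most $(4\pi e\varepsilon^2)^{L/2}$. A union bound over $\theta$ in (B.5) gives
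$$
\frac12\le2^B\Big(\frac{2e\varepsilon^2}{\kappa^2\sigma^2}\Big)^{L/2}.
$$
Since $L\ge B+1$, we obtain $\kappa^2\sigma^2\le8e\varepsilon^2<25\varepsilon^2$. Thus $\sigma<\delta$.

**Step 4: separation.** Consider the convex hull of the vectors $(|E(\boldsymbol\xi)-\phi_s(\boldsymbol\xi)|^2)_{\boldsymbol\xi\in\Xi^s}$ for $E\in\mathcal E_r$. Suppose it misses the open convex set on which all coordinates are below $\delta^2$. A separating functional then has nonnegative coefficients. After normalization, it is a probability measure $\varpi$ with $\sigma\ge\delta$, a contradiction. Hence some finite convex combination satisfies (4.1). ∎

For Remark 4.6, note that any linear combination of the components of an order-$K$ jet is a limit of combinations of $K+1$ point values. The variance inequality in Step 2 passes to such limits.

### B.4. Proof of Proposition 4.3

Let $G=\mathbb EE$, so that $|G-\phi_s|\le\delta$ on $\Xi^s$. Let $X\subset N^{-1}\mathbb Z\cap[0,1]$. For a complex matrix $\boldsymbol T$ indexed by $X$, define
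$$
\langle G,\boldsymbol T\rangle=|X|^{-s}\sum_{\boldsymbol\xi,\boldsymbol\eta\in X^s}G(\boldsymbol\xi-\boldsymbol\eta)\prod_{i=1}^s\boldsymbol T(\xi_i,\eta_i).
$$
If $\boldsymbol T$ is stochastic, this is an average of values of $G$.

The matrix $\boldsymbol E=(E(\boldsymbol\xi-\boldsymbol\eta))_{\boldsymbol\xi,\boldsymbol\eta\in X^s}$ has rank at most $r$. Its trace norm is therefore at most $\sqrt r\,\|\boldsymbol E\|_F$. By (4.1), $\mathbb E\|\boldsymbol E\|_F\le(1+\delta)|X|^s$. Trace duality now gives
$$
|\langle G,\boldsymbol T\rangle|\le M\|\boldsymbol T\|^s,\qquad M=2\sqrt r. \tag{B.6}
$$
Since $\ell$ is large, it suffices to prove $\log M\ge c\ell D^\gamma$. Write $\boldsymbol\Pi$ for the matrix with all entries equal to $1/|X|$.

**Case 1: $4\le k<\infty$ and $2m\ge k+2$.** Here $\gamma=1/2-1/k$. Take $h=\lfloor1/b\rfloor$ and $X=\{0,b,\dots,(h-1)b\}$. Let $\boldsymbol T_0$ be the random walk on this path that moves to each neighbor with probability $1/4$ and otherwise stays in place.

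The matrix $\boldsymbol T_0$ is symmetric, with eigenvalues $\cos^2(\pi j/(2h))$ for $0\le j<h$. On the orthogonal complement of the constants, its norm is at most $1-b^2$. Set
$$
\boldsymbol T_z=e^{-z}\boldsymbol T_0+(1-e^{-z})\boldsymbol\Pi,\qquad H(z)=\langle G,\boldsymbol T_z\rangle .
$$
For $\operatorname{Re}z\ge-b^2$, we have $\|\boldsymbol T_z\|\le1$, and hence $|H(z)|\le M$.

For real $z\ge0$, the matrix $\boldsymbol T_z$ is stochastic, so
$$
\big|H(z)-\big(e^{-z}a_0+(1-e^{-z})a_1\big)^s\big|\le\delta .
$$
Here $a_0$ and $a_1$ are the averages of $\psi(\xi-\eta)$ under $\boldsymbol T_0$ and $\boldsymbol\Pi$.

The number $a_0$ is a convex combination of $1$ and $\operatorname{Re}\psi(b)>0$. By (4.2),
$$
|H(0)|\ge\varepsilon^{1/8}-\delta\ge\varepsilon^{1/4}.
$$
A fixed fraction of the pairs in $X^2$ satisfy $1/4\le|\xi-\eta|\le1$, so $|a_1|\le1-c_1$ for a constant $c_1>0$. Put $z_0=2\ell/(c_1s)\le C/D\le1$. For $z\ge z_0$,
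$$
|H(z)|\le(1-c_1z_0/2)^s+\delta\le\varepsilon+\delta\le\varepsilon^{2/3}.
$$

Apply Lemma 2.3 in the variable $\zeta=z+b^2$, with $a=b^2$ and $a'=b^2+z_0$. Then
$$
1-\vartheta\le\sqrt{z_0}/b\le CD^{-\gamma}\le1/2 .
$$
It follows that $\varepsilon^{1/4}\le\varepsilon^{1/3}M^{1-\vartheta}$, and so $\log M\ge c\ell D^\gamma$.

**Case 2: $2m\le k$, including $k=\infty$.** Here $\gamma=1-m/k$. Take $X=\{0,b,2b\}$, and let $\boldsymbol S$ be the permutation matrix supported on $(0,b)$, $(b,2b)$ and $(2b,0)$. Define
$$
\boldsymbol T_z=\boldsymbol\Pi+\frac z3(\boldsymbol S-\boldsymbol S^\top),\qquad \widetilde{\boldsymbol T}_z(\xi,\eta)=\boldsymbol T_z(\xi,\eta)e^{P(\xi-\eta)},
$$
and let $H(z)=\langle G,\widetilde{\boldsymbol T}_z\rangle=\langle G/\phi_s,\boldsymbol T_z\rangle$. For $z\in[-1,1]$, the matrix $\boldsymbol T_z$ is stochastic. By (4.2),
$$
|H(z)-1|\le\delta\varepsilon^{-1/8}\le1/2,\qquad z\in[-1,1]. \tag{B.7}
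$$

We next bound $\|\widetilde{\boldsymbol T}_z\|$ for complex $|z|\le1$. On $X-X$,
$$
e^{P}=1+\mathrm i\operatorname{Im}P+O(b^k+b^{2m}),
$$
where $b^\infty=0$. Split $\mathbb C^3$ into the constants and their orthogonal complement. In this splitting, $\boldsymbol T_z$ is block diagonal, with first block $1$ and second block of norm $|z|/\sqrt3$. Since $\operatorname{Im}P$ is odd, the first diagonal block of $\widetilde{\boldsymbol T}_z$ equals
$$
1+\mathrm iz\omega+O(b^k+b^{2m}),\qquad \omega=\tfrac29\big(\operatorname{Im}P(2b)-2\operatorname{Im}P(b)\big).
$$
We have $cb^m\le|\omega|\le Cb^m$, because $2^m\ne2$. After exchanging $\boldsymbol S$ and $\boldsymbol S^\top$ if necessary, we may take $\omega>0$.

The off-diagonal blocks of $\widetilde{\boldsymbol T}_z$ have norm $O(b^m)$, and its second diagonal block has norm at most $2/3$. The norm of a block matrix is at most that of its matrix of block norms. Hence $\|\widetilde{\boldsymbol T}_z\|$ exceeds the modulus of the first block by at most $O(b^{2m})$. For small $b$, this gives $\|\widetilde{\boldsymbol T}_z\|\le1-\omega\operatorname{Im}z+\omega/8$. With $Y=s\omega$, (B.6) yields
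$$
|H(z)|\le Me^{Y/8-Y\operatorname{Im}z},\qquad|z|\le1 .
$$

Let $j=\lfloor Y/2\rfloor$. By (B.7),
$$
\operatorname{Re}\int_{-1}^1H(z)(1-z^2)^j\,dz\ge\frac1{j+1}.
$$
Move the contour to the upper unit semicircle. There $|1-z^2|=2y$ with $y=\operatorname{Im}z$, and $(2y)^je^{-Yy}\le(2ye^{-2y})^j\le e^{-j}$. Thus
$$
\frac1{j+1}\le\pi Me^{Y/8-j}.
$$
Since $Y\ge c\ell D^\gamma$ is large, we conclude that $\log M\ge Y/4$.

**Case 3: $k=2$.** Here $\gamma=0$. Take $b_1\in\Xi\cap[1/2,1]$ and $s'=\lfloor c_2\ell\rfloor\le s$, with a small constant $c_2$. Restrict $\boldsymbol\xi$ and $\boldsymbol\eta$ to $\{0,b_1\}^{s'}\times\{\boldsymbol0\}$.

The matrix $\boldsymbol\Phi=(\phi_s(\boldsymbol\xi-\boldsymbol\eta))$ is a tensor power of a $2\times2$ matrix. Its least singular value is $(1-|\psi(b_1)|)^{s'}\ge c^{s'}$. If $r<2^{s'}$, the corresponding matrix $\boldsymbol E$ is singular, and so
$$
c^{s'}\le\mathbb E\|\boldsymbol E-\boldsymbol\Phi\|_F\le2^{s'}\varepsilon^{3/4}.
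$$
This is false for small $c_2$. Hence $r\ge2^{s'}$. ∎

### B.5. Proof of Corollary 4.5

Let $v_\tau$ be the mild solution with datum $\tau f$, divided by $\tau$. It solves the equation with datum $f$ and reaction $g_\tau(v)=g(\tau v)/\tau$. Let $v$ be the solution with reaction $g'(0)v$. Then $v(1)=e^{g'(0)}u$, where $u$ is the target for (2.1).

The linear semigroup is an $L_2$ contraction, so Gronwall's inequality gives
$$
\|v_\tau(1)-v(1)\|\le e^{\operatorname{Lip}(g)}\int_0^1\|g_\tau(v(t))-g'(0)v(t)\|\,dt .
$$
The right side is at most $C\|f\|$, and it tends to zero as $\tau\to0$ by dominated convergence. It therefore tends to zero in mean square for each Gaussian datum of Section B.3.

Apply a solver for the nonlinear problem to $\tau f$, and multiply its output by $e^{-g'(0)}/\tau$. For small $\tau$, this approximates $u$ with root-mean-square error at most $2e^{-g'(0)}\varepsilon\le\sqrt\varepsilon$ under that Gaussian law.

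Section B.3 uses only this average error, separately for each $\varpi$. The lower bound thus holds with $\sqrt\varepsilon$ in place of $\varepsilon$. This changes $\ell D^\gamma$ by a factor of at most two. ∎

## References

1. Z. Hu, K. Shukla, G. E. Karniadakis, and K. Kawaguchi, *Tackling the curse of dimensionality with physics-informed neural networks*, Neural Networks, 176 (2024).
2. Z. Shi, Z. Hu, M. Lin, and K. Kawaguchi, *Stochastic Taylor derivative estimator: Efficient amortization for arbitrary differential operators*, NeurIPS, 2024.
3. S. Fang, X. Wang, H. Zeng, and T. Zhou, *Variance stable Gaussian smoothing estimator for arbitrary high-order derivatives*, arXiv:2611.19909, 2026.
4. Z. Liang and H. Gao, *Stochastic dimension zeroth-order estimator*, arXiv:2603.24002, 2026.
5. P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger, *A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, Mem. Amer. Math. Soc., 284 (2023).
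6. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger, *Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations*, Proc. R. Soc. A, 476 (2020).
7. I. Mukhammadiev and D. Salimova, *Residual neural networks overcome the curse of dimensionality for semilinear heat equations*, arXiv:2609.03626, 2026.
8. T. Funaki, *Probabilistic construction of the solution of some higher order parabolic differential equation*, Proc. Japan Acad. Ser. A, 55 (1979).
9. P. Henry-Labordère and N. Touzi, *Branching diffusion representation for nonlinear Cauchy problems and Monte Carlo approximation*, arXiv:1801.08794, 2018.
10. S. Heinrich, *The randomized information complexity of elliptic PDE*, J. Complexity, 22 (2006).
11. J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.
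12. S. Aaronson, *Limitations of quantum advice and one-way communication*, Theory Comput., 1 (2005).
13. A. A. Razborov, *Quantum communication complexity of symmetric predicates*, Izv. Math., 67 (2003).
14. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004).
15. Y. Polyanskiy, A. T. Suresh, and Y. Wu, *Sample complexity of population recovery*, COLT, 2017.
16. V. Thomée, *Stability of difference schemes in the maximum-norm*, J. Differential Equations, 1 (1965).
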